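\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hi}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Entropic repulsion in the GUE]{Entropic repulsion of the eigenvalues in the Gaussian Unitary Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how likely it is that every eigenvalue of an $N\times N$ GUE matrix lies to the right of its classical location. We prove that the logarithm of this probability is
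\[
-\frac{4}{9\pi^2}(\log N)^3+\frac{7}{3\pi^2}(\log N)^2\log\log N+O\big((\log N)^2\big).
\]
We also show that, conditionally on this event and with high probability, the eigenvalues are displaced by $\frac1\pi(\log N-\frac74\log\log N)+O(1)$ mean spacings, in the sense of averages against fixed smooth test functions supported in the bulk.
\end{abstract}

\maketitle

\section{Introduction}

This note is about the signs of the deviations of the GUE eigenvalues from their classical locations. The sizes of these deviations are well understood. Gustavsson \cite{gustavsson} showed that a single bulk deviation is asymptotically Gaussian. Webb \cite{webb} measured each deviation in units of the local spacing, collected them into a ``fluctuation field'' $X_N$, and proved that $X_N$ converges to a log-correlated Gaussian field. He suggested that this should govern the extremes of $X_N$, which was confirmed to leading order in \cite{cflw} and, for Wigner matrices and $\beta$-ensembles, in \cite{blz}.

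We ask for the probability that $X_N$ is non-negative everywhere, and for the height of $X_N$ when this happens. Up to a shift by one spacing, this is the event that the empirical spectral measure stochastically dominates the semicircle law. The probability decays like $\exp(-c\log^3N)$. The third power of the logarithm comes from the scales between the bulk and the edges, all of which contribute. We find the first two terms of the exponent, and the conditional height in the bulk up to a bounded error.

We have not found this question in the literature. The event that all eigenvalues exceed one fixed level has been studied \cite{dm}, but it changes the limiting density and has probability $e^{-cN^2}$. The closest results concern Gaussian fields above a hard wall. For the planar discrete free field, Bolthausen, Deuschel and Giacomin \cite{bdg} found the probability, $\exp(-c\log^2N)$, and the height to leading order. Second order results for that model are recent \cite{flw,height}, and sharper ones are known on trees \cite{roy,fhl}. These works use Gaussianity and the Markov property, and the eigenvalues have neither.

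Our proof uses two correlation inequalities instead. The ordered eigenvalues are positively associated, and we use this as in \cite{bdg}. The unordered eigenvalues are negatively associated, and this takes the place of independence between blocks. We lift the field by a change of variables, a method that goes back to Johansson \cite{johansson} (see also \cite{bls}). The one deep input is the theorem of Chhaibi, Madaule and Najnudel \cite{cmn} on the maximum of the counting function of the Circular Unitary Ensemble (CUE). We transfer it to short blocks of the GUE spectrum by comparing kernels in trace norm.

Section \ref{sec:not} contains the definitions, the two theorems and the facts that we quote. Section \ref{sec:heur} explains the constants informally, and Section \ref{sec:proof} contains the proofs. Throughout, $N$ is large and $L=\log N$. The letters $C,c$ denote positive constants that do not depend on $N$ and need not be the same at each occurrence.

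\section{Notation, main results, and some results from the literature}\label{sec:not}

\subsection{The GUE, the fluctuation field, and the wall}

\begin{definition}
Let $\lambda=(\lambda_1<\dots<\lambda_N)$ have density proportional to
$\prod_{i<j}(\lambda_j-\lambda_i)^2e^{-2N\sum_j\lambda_j^2}$.
Put $\sigma(x)=\frac2\pi(1-x^2)_+^{1/2}$ and $G(x)=\int_{-\infty}^x\sigma$. For $0\le j\le N$, define $\gamma_j\in[-1,1]$ by $G(\gamma_j)=j/N$. The fluctuation field of \cite{webb} is
\[
X_N(x)=N\sigma(\gamma_j)(\lambda_j-\bar\gamma_j)\quad\text{for }x\in(\gamma_{j-1},\gamma_j],\qquad
\bar\gamma_j=N\int_{\gamma_{j-1}}^{\gamma_j}y\sigma(y)dy.
\]
The centered counting function is
\[
h(x)=\pi\big(\#\{j:\lambda_j\le x\}-NG(x)\big),\qquad x\in\R.
\]
\end{definition}

\begin{definition}
A hard wall event is an event $\Omega=\{\lambda_j\ge c_j\text{ for all }j\}$, where the $c_j$ are deterministic and $\gamma_{j-2}\le c_j\le\gamma_j$. Here $\gamma_{-1}=-1$.
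\end{definition}

\begin{remark}\label{rem:wall}
Both $\{\lambda_j\ge\gamma_j\text{ for all }j\}$ and $\{X_N\ge0\text{ everywhere}\}$ are hard wall events. For the second, take $c_j=\bar\gamma_j$ for $j<N$ and, since $\sigma(\gamma_N)=0$, take $c_N=c_{N-1}$. On any hard wall event, $h\le2\pi$ everywhere. Conversely, if $0<j<N$ and $h\le0$ near $\gamma_j$, then $\lambda_j\ge\gamma_j$.
\end{remark}

\subsection{A logarithmic coordinate and the energy}

We write $x=\tanh(t/2)$ and regard functions on $(-1,1)$ as functions of $t\in\R$. Unless another variable is indicated, lengths, distances and derivatives refer to $t$, and $\langle f,g\rangle=\int_\R fg\,dt$. Put
\[
r=N(1-x^2)_+^{3/2},\qquad \ell=\log r=L-3\log\cosh(t/2).
\]
Then $\pi N\,dG=r\,dt$, so $r/\pi$ is the density of eigenvalues in the variable $t$. Also $2+r(\gamma_j)\asymp2+\min(j,N-j)$. Finally, put
\[
W_a=\{t:\ell(t)\ge aL^{1/3}\},\qquad m(n)=\log n-\tfrac34\log\log n,\qquad M=m(r/L)\ \text{ on }W_1.
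\]
The sets $W_1\supset W_2\supset\cdots$ are intervals of length $O(L)$, and the distances between their endpoints tend to infinity. On $W_1$, $r$ exceeds every fixed power of $L$.

\begin{definition}
For $\phi\in C_c^\infty(\R)$, let
\[
\A\phi(t)=\frac2{\pi^2}\Big(\phi(t)+\int_0^\infty\frac{2\phi(t)-\phi(t+y)-\phi(t-y)}{4\sinh^2(y/2)}dy\Big),
\]
\begin{equation}\label{eq:energy}
\En(\phi)=\langle\phi,\A\phi\rangle=\frac2{\pi^2}\int\phi^2dt+\frac1{\pi^2}\iint\frac{(\phi(t)-\phi(t'))^2}{4\sinh^2((t-t')/2)}dt\,dt'.
\end{equation}
\end{definition}

If $\phi\ge0$, then $\A\phi\le0$ wherever $\phi$ vanishes. Taylor's formula gives
\begin{equation}\label{eq:local}
\Big|\A\phi(t)-\frac2{\pi^2}\phi(t)\Big|\le C\sup_ye^{-|y|/2}|\phi''(t+y)|.
\end{equation}

To express these objects in the variable $x$, extend $\phi$ by zero to $|x|\ge1$. Write $\Hi\phi(x)=\mathrm{p.v.}\int\frac{\phi(y)}{x-y}dy$ and $D\phi(x,y)=\frac{\phi(x)-\phi(y)}{x-y}$. We have
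\[
\frac{dx\,dx'}{(x-x')^2}=\frac{dt\,dt'}{4\sinh^2((t-t')/2)},\qquad dx\int_{|y|>1}\frac{dy}{(x-y)^2}=dt,
\]
and therefore
\begin{equation}\label{eq:xform}
\A\phi\,dt=\frac2{\pi^2}\,\partial_x\Hi\phi\,dx,\qquad \En(\phi)=\frac1{\pi^2}\iint_{\R^2}(D\phi)^2dx\,dy.
\end{equation}

\subsection{Main results}

\begin{theorem}\label{th:prob}
Uniformly over hard wall events $\Omega$, as $N\to\infty$,
\[
\log\Prob(\Omega)=-\frac4{9\pi^2}(\log N)^3+\frac7{3\pi^2}(\log N)^2\log\log N+O\big((\log N)^2\big).
\]
\end{theorem}

\begin{theorem}\label{th:height}
Let $f\in C_c^\infty((-1,1))$. There is a constant $C=C(f)$ such that for all large $N$ and every hard wall event $\Omega$,
\[
\Prob\left(\Big|\int\Big(\pi X_N(x)-\log N+\frac74\log\log N\Big)f(x)dx\Big|>C\ \Big|\ \Omega\right)\le\frac1N.
\]
\end{theorem}

\begin{remark}
The height in Theorem \ref{th:height} falls short by $\log\log N$ of $m(N)$, the size of the extremes of a log-correlated field with this normalization. A deficit of this kind is known for Gaussian fields on trees \cite{roy,fhl}. In contrast, the planar free field rises to the level of its unconditioned extremes up to and including the second order \cite{height}.
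\end{remark}

\subsection{Correlation inequalities}

We use two notions of monotonicity. A function is \emph{increasing in $\lambda$} if it increases when eigenvalues move to the right. It is \emph{increasing in the configuration} if it increases when points are added. Thus $h(x)$ is decreasing in $\lambda$, while $h(y)-h(x)$ is increasing in the configuration if $x<y$.

\begin{proposition}[FKG inequality]
Let $\Omega'\subset\R^N$ have positive probability and be closed under coordinatewise maxima and minima. Under $\Prob(\cdot\,|\,\Omega')$, any two bounded functions that are increasing in $\lambda$ have non-negative covariance.
\end{proposition}

Indeed, this conclusion holds for any density with $p(\lambda\vee\lambda')p(\lambda\wedge\lambda')\ge p(\lambda)p(\lambda')$, see \cite{kr}. Each factor $(\lambda_j-\lambda_i)_+^2$ has this property, being a log-concave function of $\lambda_j-\lambda_i$.

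\begin{proposition}[\cite{ghosh,goldman}, {\cite[Section 3.7]{lyons}}]\label{prop:na}
Let $K,K'$ be locally trace class positive contractions on $L^2(\R)$, and consider the determinantal processes with these kernels.
\begin{itemize}
\item[1.] (Negative association.) If $F_1,\dots,F_k\ge0$ are decreasing in the configuration and depend on the points in disjoint sets, then $\E_K\prod F_i\le\prod\E_KF_i$.
\item[2.] If $K\le K'$, the processes can be coupled so that the first is contained in the second.
\end{itemize}
\end{proposition}

We record two simple general estimates. The second is a variant of a bound of Breuer and Duits \cite{bd}. We write $\|\cdot\|_1$ for the trace norm.

\begin{lemma}\label{le:compare}
Let $K,K'$ be trace class positive contractions. If $F$ changes by at most $1$ when a point is added, then $|\E_KF-\E_{K'}F|\le\|K-K'\|_1$.
\end{lemma}

\begin{proof}
If $K\le K'$, this follows from the coupling in Proposition \ref{prop:na}. In general, put $\Delta=K'-K$ and $K_i=(1-\frac1k)(K+\frac ik\Delta)$ for $0\le i\le k$. The positive contraction $K_i+(1-\frac1k)\frac1k\Delta_+$ dominates both $K_i$ and $K_{i+1}$. Summing over $i$ gives the bound $\|\Delta\|_1+(\Tr K+\Tr K')/k$. Let $k\to\infty$.
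\end{proof}

\begin{lemma}\label{le:laplace}
Let $Y=\sum_jf(x_j)$, where $f$ is real and bounded and $(x_j)$ is determinantal with a finite rank projection kernel $K$. Then $\log\E e^{Y-\E Y}\le e^{2\|f\|_\infty}\Var Y$.
\end{lemma}

\begin{proof}
Tilting by $e^{qY}$ gives the determinantal process of the projection $K_q$ onto $e^{qf/2}\operatorname{Ran}K$. Hence $\partial_q^2\log\E e^{qY}=\|(1-K_q)fK_q\|_{\rm HS}^2$. Since
\[
(1-K_q)fK_q=(1-K_q)e^{qf/2}\,(1-K)fK\,e^{-qf/2}K_q,
\]
this is at most $e^{2\|f\|_\infty}\Var Y$ for $0\le q\le1$. Integrate twice.
\end{proof}

\subsection{The maximum of the CUE counting function}

\begin{theorem}[{\cite[Theorem 1.2]{cmn}}]\label{th:cmn}
Let $e^{i\theta_1},\dots,e^{i\theta_k}$ be the eigenvalues of a Haar distributed unitary matrix, and let $h^{\rm CUE}(\theta)=-\sum_j\operatorname{Im}\log(1-e^{i(\theta-\theta_j)})$. Then the random variables $\sup_\theta h^{\rm CUE}(\theta)-m(k)$, $k\ge2$, are tight.
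\end{theorem}

\subsection{Rigidity bounds}

For $H\ge1$, let
\[
\G_H=\Big\{|h(x)|\le H\log(2+r(x))\text{ for all }x\in\R,\quad\max_j|\lambda_j|\le1+HN^{-2/3}\Big\}.
\]

\begin{lemma}\label{le:apriori}
We have $|\E h(x)|\le C$ and $\E h(x)^2\le CL$ for all $x$, and $\E e^{q\sup|h|}\le N^{C_q}$ for each $q>0$. Moreover, $\Prob(\G_H^c)\le Ce^{-cH}$ for $1\le H\le\sqrt N$.
\end{lemma}

\begin{proof}
The bound on the mean is proved in \cite{gt}. Next, $\Var h(x)\le C\log(2+r(x))$. For large $r(x)$ this is \cite[Lemma 2.3]{gustavsson}. For bounded $r(x)$ it holds because the variance of the number of points beyond $x$ is at most its mean. Lemma \ref{le:laplace} now gives
\[
\E e^{q|h(\gamma_j)|}\le(2+\min(j,N-j))^{C_q}.
\]
On $[\gamma_{j-1},\gamma_j]$ we have $h(\gamma_{j-1})-\pi\le h\le h(\gamma_j)+\pi$, and $|h(x)|\le|h(\pm1)|$ for $\pm x\ge1$. So the remaining claims about $h$ follow by summing over $j$. Finally, $\Prob(\lambda_N\ge1+y)\le Ce^{-cNy^{3/2}}$ for $0<y\le1$ by \cite{lr}, and $\lambda_1$ is handled by symmetry.
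\end{proof}

We fix $H_0\ge1$ with $\Prob(\G_{H_0})\ge3/4$, and put $H_1=2H_0+2$.

\section{Some heuristic comments about the cost of the wall}\label{sec:heur}

Nothing in this section is used in the proofs. The form $\En$ is the squared Cameron--Martin norm of the limit of $\pi X_N\approx-h$ found in \cite{webb}. By \eqref{eq:energy}, that limit is stationary in $t$. Lifting it by a slowly varying profile $\phi$ costs about $\pi^{-2}\int\phi^2dt$ in the exponent.

A unit interval around $t$ contains about $r(t)$ eigenvalues, so the field there has valleys of depth $m(r(t))$. One could clear the wall by lifting the field this much, but it is cheaper to flatten it a little first. Cut the unit interval into $k$ blocks, and require the average over each block to be bounded. This should cost a multiple of $k$, and it reduces the depth of the valleys to $m(r/k)$. The total cost per unit length is about
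\[
\pi^{-2}m(r/k)^2+ck,
\]
which is smallest when $k\asymp\log r$. On the scales that matter, $\log r\asymp L$. This leads to the profile $M=m(r/L)$, which equals $L-\frac74\log L+O(1)$ in the bulk. Computing $\pi^{-2}\int M^2dt$ gives the two terms of Theorem \ref{th:prob}. The error term is the total number of blocks.

\section{Proofs of Theorems \ref{th:prob} and \ref{th:height}}\label{sec:proof}

We first prove a Cameron--Martin formula for $h$. We then estimate the maximum of $h$ in a single block, and deduce that keeping $h$ below $M$ costs a bounded amount per block. The theorems follow by combining these facts.

\subsection{Shifting the counting function}

Let $\phi$ be smooth and compactly supported in $(-1,1)$. In the variable $x$, put
\[
\psi=\frac{\phi}{\pi N\sigma},\qquad\Phi(x)=x+\psi(x),\qquad\tilde\lambda_j=\Phi(\lambda_j),
\]
with $\psi=0$ off $\supp\phi$. Let $\tilde h$ be the centered counting function of $\tilde\lambda$. We call this the shift by $\phi$.

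\begin{lemma}\label{le:shift}
Let $\epsilon=1/100$, and let $r_*$ exceed a suitable absolute constant. Suppose that $\phi$ is supported in $\{r\ge r_*\}$ and that $|\partial_t^k\phi|\le r^\epsilon$ for $0\le k\le3$. Then $\Phi$ is an increasing diffeomorphism of $\R$, and the following hold.
\begin{itemize}
\item[1.] $\Phi$ moves points by $O(r_*^{-1/2})$ in the variable $t$, and $\tilde h\circ\Phi=h-\phi+O(r_*^{-1/2})$. Off $\supp\phi$ we have $\tilde h=h$.
\item[2.] If $\nu$ is Lipschitz, then on $\G_H$,
\[
|\langle\tilde h,\nu\rangle-\langle h-\phi,\nu\rangle|\le CHr_*^{-1/2}\int(|\nu|+|\nu'|)dt.
\]
\item[3.] There is a function $\J_\phi$ such that $\E F(\lambda)=\E[F(\tilde\lambda)e^{\J_\phi(\lambda)}]$ for all $F\ge0$. On $\G_H$,
\[
\J_\phi=\langle h,\A\phi\rangle-\tfrac12\En(\phi)+O(H^2r_*^{-1/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $d=1-x^2$. Since $\psi=\phi d/(2r)$ and $\partial_t=\frac d2\partial_x$, we have $|\partial_x^k\psi|\le Cd^{1-k}r^{\epsilon-1}$ for $k\le3$. So $\Phi$ is increasing, and as a map of the variable $t$ it satisfies $|\Phi(t)-t|+|\Phi'(t)-1|\le Cr^{\epsilon-1}$. By Taylor's formula,
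\[
\tilde h\circ\Phi=h-\pi N(G\circ\Phi-G)=h-\phi+O(r^{2\epsilon-1})
\]
on $\supp\phi$, which proves part 1. Part 2 follows by substituting $\Phi(t)$ for $t$ in $\langle\tilde h,\nu\rangle$, since $|h-\phi|\le CHr^\epsilon$ on $\supp\phi$.

In the rest of the proof we use the variable $x$. Let $u=D\psi$ and $\mu=\sum_j\delta_{\lambda_j}=N\sigma\,dx+\pi^{-1}dh$. The change of variables formula holds with
\[
\J_\phi=\iint\log(1+u)\,d\mu\,d\mu-2N\int(2x\psi+\psi^2)d\mu,
\]
where the diagonal accounts for the Jacobian. We expand in $\psi$ and $h$, using $\Hi\sigma(x)=2x$ on $(-1,1)$. There are three main terms. The first is
\[
N^2\iint u\,\sigma(x)\sigma(y)dx\,dy-4N^2\int x\psi\sigma\,dx=0.
\]
For the second, we use the identity
\[
(D(\psi\sigma))^2=\sigma(x)\sigma(y)u^2+D\sigma\cdot D(\sigma\psi^2).
\]
Its last term integrates to $2\int\sigma\psi^2\,\partial_x\Hi\sigma\,dx=4\int\sigma\psi^2dx$. So by \eqref{eq:xform},
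\[
-\frac{N^2}2\iint u^2\sigma(x)\sigma(y)dx\,dy-2N^2\int\psi^2\sigma\,dx=-\frac12\En(\phi).
\]
The third is
\begin{align*}
\frac{2N}\pi\int\Big(\int u\,\sigma(y)dy-2x\psi(x)\Big)dh(x)&=-\frac2{\pi^2}\int\Hi\phi\,dh\\
&=\langle h,\A\phi\rangle+\frac2{\pi^2}\int_{|x|>1}h\,\partial_x\Hi\phi\,dx.
\end{align*}

To bound the rest, write $\psi=\sum_i\psi_i$ using a smooth partition of unity subordinate to the sets $\{|t-i|<1\}$, $i\in\mathbb Z$. Let $x_i,d_i,r_i$ be the values of $x,d,r$ at $t=i$, and let $w_i(x)=(1+|x-x_i|/d_i)^{-1}$. For $a,b\in\{0,1\}$,
\[
|\partial_x^a\partial_y^bD\psi_i|\le Cr_i^{\epsilon-1}d_i^{-a-b}w_i(x)^{1+a}w_i(y)^{1+b}.
\]
When $x$ and $y$ are both within $Cd_i$ of $x_i$, this follows from the bounds on the derivatives of $\psi$. Otherwise $\psi_i$ vanishes near one of the two points, and one differentiates the quotient directly. We also have $N\sigma\le Cr_id_i^{-1}w_i^{-1/2}$, and $|h|\le CH(r_i/w_i)^\epsilon$ on $\G_H$.

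After integration by parts, the remaining terms of $\J_\phi$ are bounded by multiples of the left-hand sides below. The estimates follow from the Minkowski and Cauchy--Schwarz inequalities:
\begin{align*}
N^2\iint|u|^3\sigma(x)\sigma(y)&\le C\Big(\sum r_i^{\epsilon-1/3}\Big)^3,\\
N\iint|u\,\partial_xu|\,|h(x)|\sigma(y)+N\int|h\psi\,\partial_x\psi|&\le CH\Big(\sum r_i^{2\epsilon-1/2}\Big)^2,\\
\iint|\partial_x\partial_yu|\,|h(x)h(y)|&\le CH^2\sum r_i^{3\epsilon-1},\\
\iint|\partial_xu\,\partial_yu|\,|h(x)h(y)|&\le CH^2\Big(\sum r_i^{2\epsilon-1}\Big)^2,\\
\int_{|x|>1}|h\,\partial_x\Hi\phi|\le CH^2N^{-2/3}\sum r_i^\epsilon d_i^{-1}&=CH^2\sum r_i^{\epsilon-2/3}.
\end{align*}
The sums run over indices with $r_i\ge cr_*$, and $r_i\asymp Ne^{-3|i|/2}$. Each line is therefore $O(H^2r_*^{-1/2})$.
\end{proof}

\begin{remark}\label{rem:tame}
Call a smooth $\phi$ \emph{tame} if it is supported in $W_1$ and has $C^3$ norm at most $L^5$. Lemma \ref{le:shift} then applies with $r_*=e^{L^{1/3}}$. All its errors are $o(1)$ when $H$ and $\int(|\nu|+|\nu'|)$ are bounded by powers of $L$. Also, $\tilde\lambda\in\G_{L^5}$ implies $\lambda\in\G_{3L^5}$. We will be able to discard $\G_{L^5}^c$, because its probability is at most $e^{-2L^4}$.
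\end{remark}

As a first application we deal with the eigenvalues closest to the edges. Let
\[
\Omega_{\rm in}=\{\lambda_j\ge\gamma_j\text{ whenever }\gamma_j\in W_8\},\qquad
\Omega_{\rm out}=\{\lambda_j\ge\gamma_j\text{ for all other }j\}.
\]
Both events are increasing in $\lambda$, and their intersection lies in every hard wall event.

\begin{lemma}\label{le:edge}
$\Prob(\Omega_{\rm out})\ge e^{-CL}$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large constant $b$, Lemma \ref{le:shift} applies with $r_*=e^b$ to
\[
\phi=3H_0\,\ell\,\vartheta(\ell-b)\,\vartheta(10L^{1/3}-\ell).
\]
Both the measure of $\supp\phi$ and the $C^2$ norm of $\phi$ are $O(L^{1/3})$. At distance $\delta$ from $\supp\phi$ we have $|\A\phi|\le CL^{1/3}e^{-\delta/2}$ by \eqref{eq:local}, and $|h|\le C(L^{1/3}+\delta)$ on $\G_{H_0}$. Hence $\J_\phi\ge-CL$ on $\G_{H_0}$. On the same event, $\tilde h\le0$ on $\{b+2\le\ell\le9L^{1/3}\}$. So with probability at least $e^{-CL}$, we have $\lambda_j\ge\gamma_j$ whenever $b+3\le\ell(\gamma_j)\le8L^{1/3}$.

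The remaining indices satisfy $\min(j,N-j)\le j_0$ for a constant $j_0$. They are covered by the events $\{\lambda_1\ge\gamma_{j_0}\}$ and $\{\lambda_{N-j_0}\ge1\}$. The probabilities of these are bounded below, by convergence to the Airy process \cite{agz}: the Tracy--Widom distribution function is positive everywhere, and the Airy kernel has infinite rank on $[0,1]$. The FKG inequality combines the three events.
\end{proof}

\subsection{Comparison with the sine process}

We unfold the spectrum with the variable
\[
s(x)=\frac{\pi N}2+\int_0^xp(y)dy,\qquad p(x)=\big(4N^2(1-x^2)+2N\big)^{1/2}.
\]
Then $|s-\pi NG|\le\pi/4$ on $[-1,1]$, and $ds/dt=(1+o(1))r$ on $W_1$. Let $K_N$ be the correlation kernel of the points $s(\lambda_j)$, and let $K_{\sin}(s,s')=\frac{\sin(s-s')}{\pi(s-s')}$.

\begin{lemma}\label{le:kernel}
Let $I\subset W_1$ be an interval with $|I|\le10$, and suppose that $J=s(I)$ has length $n\ge1$. Then $\|K_N-K_{\sin}\|_1\le C|I|$ on $L^2(J)$.
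\end{lemma}

\begin{proof}
All values of $r$ on $I$ are comparable, and $n\asymp r|I|$. Let $\Psi$ be the $N$th Hermite function of $\sqrt{2N}x$, normalized in $L^2(dx)$. It satisfies $\Psi_{xx}+p^2\Psi=0$. In the variable $x$, the Christoffel--Darboux formula gives the kernel as
\[
\frac{\Psi(x)\Psi_x(x')-\Psi_x(x)\Psi(x')}{4N(x-x')}-\frac12\Psi(x)\Psi(x').
\]
Define $v(s)$ and $w(s)$ by $\Psi=(4N/\pi)^{1/2}p^{-1/2}v$ and $\Psi_x=(4N/\pi)^{1/2}p^{1/2}w$. Then
\[
w=v_s-\tfrac12(\log p)_s\,v,\qquad v_{ss}+v=qv,\qquad q=p^{-1/2}(p^{1/2})_{ss}.
\]
For $k\ge1$ we have $\partial_s^k\log p=O(r^{-k})$, so $q$ and its $s$-derivatives are $O(r^{-2})$.

At $x=0$, the explicit values of the Hermite polynomials and Stirling's formula give $v^2+v_s^2=1+O(1/N)$. Moreover $|\partial_s\log(v^2+v_s^2)|\le|q|$, and $|q|\,ds\le Cr^{-1}dt$. Hence $v^2+v_s^2=1+O(1/r)$ near $J$. Since $n\le Cr$, Duhamel's formula now shows that for some phase $\alpha$,
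\begin{equation}\label{eq:wkb}
\|v-\sin(\cdot+\alpha)\|_{C^3}+\|w-\cos(\cdot+\alpha)\|_{C^3}\le C/r.
\end{equation}
In this proof, $C^3$ norms are taken in the variable $s$, on the $2$-neighborhood of $J$.

Put $a(s,s')=\partial_s\log\frac{x(s)-x(s')}{s-s'}$, so that $\frac1{p(x)(x-x')}=\frac1{s-s'}+a(s,s')$. Dividing the kernel above by $\sqrt{p(x)p(x')}$, we find
\begin{align*}
\pi K_N(s,s')={}&\frac{v(s)w(s')-w(s)v(s')}{s-s'}\\
&+v(s)a(s,s')w(s')+w(s)a(s',s)v(s')-2N\frac{v(s)v(s')}{p(x)p(x')}.
\end{align*}
The last term has rank one. Its trace norm is at most $CnN/p^2\le Cn/r$. The derivatives of $a$ of order $k\ge0$ are $O(r^{-1-k})$. After $J$ is rescaled to unit length, $a$ becomes a smooth kernel that is $O(n/r)$ together with each of its derivatives. So the two middle terms also have trace norm $O(n/r)$.

The first term equals $Dv(s,s')w(s')-Dw(s,s')v(s')$. It is bilinear in $(v,w)$, and it becomes $\pi K_{\sin}$ when $v,w$ are replaced by the sine and cosine in \eqref{eq:wkb}. It therefore suffices to prove that
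\[
\|Df\|_1\le Cn\|f\|_{C^3}\qquad\text{on }L^2(J).
\]
This is a standard fact about Hankel operators (see \cite{peller}), and here is a proof. By a partition of unity, it is enough to bound $\|Df\|_1$ on $L^2(\R)$ by $C\|f\|_{C^3}$ for $f$ supported in $[-1,1]$. Put $z=(s-i)/(s+i)$ and expand $f=\sum_{k\in\mathbb Z}f_kz^k$. The kernel $D(z^k)$ is a sum of $|k|$ rank one kernels of the form $\pm2i\frac{z^l}{s+i}\frac{z'^{l'}}{s'+i}$. Hence $\|Df\|_1\le C\sum|kf_k|\le C\|f\|_{C^3}$.
\end{proof}

For the process with kernel $K_{\sin}$, we let $h(s)$ be the function with $h(0)=0$ that has slope $-1$ and jumps by $\pi$ at each point. The increments of the GUE counting function in the variable $s$ have the same description, up to a bounded deterministic error.

\begin{lemma}\label{le:avg}
Let $k\ge2$. Let $\rho(s)$ be supported in an interval of length $kn$, with $\int\rho\,ds=0$, $\int|\rho|ds\le A$ and $|\rho|\le A/n$. For the sine process, $Y=\int h\rho\,ds$ satisfies
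\[
\E Y^2\le C_A\log k,\qquad\E e^{|Y|}\le k^{C_A}.
\]
The same holds for the GUE if $\supp\rho\subset s(I)$, with $I$ as in Lemma \ref{le:kernel}.
\end{lemma}

\begin{proof}
Up to an additive constant, $Y$ is the linear statistic of the compactly supported function $F(s)=\pi\int_s^\infty\rho$. We have $|F|\le\pi A$ and
\[
\int|F(s+y)-F(s)|^2ds\le C_A\min(y^2/n,\,|y|,\,kn).
\]
For the sine process this gives $\Var Y\le\iint(DF)^2\le C_A\log k$. In general $\Var Y=\Tr F^2K-\Tr FKFK$, so by Lemma \ref{le:kernel} the variance for the GUE differs from this by at most $C_A$. Also $|\E Y|\le C_A$ by Lemma \ref{le:apriori}. Now apply Lemma \ref{le:laplace}. It extends to the sine process by approximation with the CUE and Fatou's lemma.
\end{proof}

\subsection{The maximum in a block}

For an interval $J$ in the variable $s$, let $J^-$ and $J^+$ be its left and right halves, and let $\bar h(J)=|J|^{-1}\int_Jh\,ds$. Define
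\[
Z(J)=\sup_{J^+}h-\bar h(J^-)-m(|J|).
\]
This depends only on the points in $J$, and changes by at most $\pi$ when a point is added. Because the average is taken to the left of the supremum, $Z(J)$ is \emph{increasing in the configuration}. This is what makes negative association available.

Suppose that $J^+$ is cut into $k\ge2$ equal intervals $J_1,\dots,J_k$ of length at least $3$. Let $Y^*=\max_i|\bar h(J_i^-)-\bar h(J^-)|$. Then
\begin{equation}\label{eq:split}
Z(J)\ge\max_iZ(J_i)-Y^*-\log2k.
\end{equation}
By Proposition \ref{prop:na} and Lemma \ref{le:avg}, for every $q>0$,
\begin{equation}\label{eq:split2}
\Prob\big(\max_iZ(J_i)\le y\big)\le\prod_i\Prob(Z(J_i)\le y),\qquad\Prob(Y^*>y)\le k^{C_q}e^{-qy}.
\end{equation}

\begin{lemma}\label{le:sine}
For the sine process and all sufficiently long $J$, we have $\Prob(Z(J)>-C)\ge c$, and $\Prob(Z(J)>y)\le Ce^{-cy}$ for all $y>0$.
\end{lemma}

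\begin{proof}
Let $n=|J|$ and $n'=\lceil2n/\pi\rceil$. Consider the CUE of size $n'$ in the variable $s=n'\theta/2$. Then $h^{\rm CUE}$ has slope $-1$ and jumps of size $\pi$. By rotation invariance, its maximum lies in $J^+$ with probability at least $1/5$. Its average over $J^-$ is bounded in $L^2$, by its Fourier series and the bound $\E|\Tr U^l|^2\le l$ for a Haar unitary $U$. So by Theorem \ref{th:cmn}, for the CUE the variables $Z(J)_+$ are tight and $\Prob(Z(J)>-C)\ge1/6$.

The CUE kernel is $\frac{\sin(s-s')}{\pi n'\sin((s-s')/n')}$. It differs from $K_{\sin}$ by
\[
\frac{\sin(s-s')}{\pi n'}\,b\Big(\frac{s-s'}{n'}\Big),\qquad b(y)=\frac1{\sin y}-\frac1y.
\]
Since $b$ is smooth on $[-\pi/2,\pi/2]$, this has bounded trace norm on $L^2(J)$. Apply Lemma \ref{le:compare} to a function of $Z(J)$ that rises linearly from $0$ to $1$ over $[y-T,y]$. We get
\begin{equation}\label{eq:ramp}
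\Prob_1(Z(J)>y-T)\ge\Prob_2(Z(J)>y)-C/T,
\end{equation}
where $\Prob_1,\Prob_2$ are the two laws in either order. This proves the first claim, and shows that $Z(J)_+$ is tight for the sine process.

For the tail bound, use \eqref{eq:split} for an interval $J'$ of length $2kn$, with $k=\lceil e^{cy}\rceil$ and $c$ small. For large $y$, tightness and \eqref{eq:split2} give
\[
\Prob\big(\max_iZ(J_i')>y\big)\le\Prob\big(Z(J')>y/2-\log2k\big)+\Prob(Y^*>y/2)\le\tfrac12.
\]
Each $Z(J'_i)$ has the law of $Z(J)$. So $(1-\Prob(Z(J)>y))^k\ge1/2$ by \eqref{eq:split2}, and hence $\Prob(Z(J)>y)\le1/k$.
\end{proof}

\begin{lemma}\label{le:block}
Let $J=s(I)$, where $I\subset W_1$ is an interval with $1/L\le|I|\le10/L$. For the GUE, $\E e^{-qZ(J)}\le C_q$ for every $q>0$, and $\E Z(J)^2\le C$.
\end{lemma}

\begin{proof}
Let $n=|J|$, which tends to infinity. For large $y\le n^{1/4}$, use \eqref{eq:split} with $k=\lceil y^2\rceil$. By Lemma \ref{le:kernel}, the comparison \eqref{eq:ramp} also holds between the GUE and the sine process, after a bounded change of $y$. So $\Prob(Z(J_i)>-C)\ge c$, and \eqref{eq:split2} yields
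\[
\Prob(Z(J)<-y)\le(1-c)^k+k^{C_q}e^{-qy/2}.
\]
For $y>n^{1/4}$, the bound $Z(J)\ge\bar h(J^+)-\bar h(J^-)-\log n$ and Lemma \ref{le:avg} give $\Prob(Z(J)<-y)\le C_qe^{-qy/2}$. As $q$ is arbitrary, the first claim follows.

It remains to bound $\E Z(J)_+^2$. We have $Z(J)\le2\sup|h|$. So if $T$ is a large multiple of $L$, Lemma \ref{le:apriori} gives $\E[Z(J)^2;Z(J)>T]\le1$. The function $\min(Z(J)_+,T)^2$ changes by at most $2\pi T$ when a point is added. By Lemmas \ref{le:compare}, \ref{le:kernel} and \ref{le:sine}, its expectation is at most $C+CT/L\le C$.
\end{proof}

\subsection{The cost of staying below $M$}

The next two propositions are matching bounds. In both, $A\ge1$ is fixed, $W\subset W_2$ is an interval with $|W|\ge1$, and $V=L|W|$. The constant $C$ depends only on $A$.

\begin{proposition}\label{prop:upper}
Suppose that $0\le\nu\le AL$ and that $W$ contains the $1$-neighborhood of $\supp\nu$. Then
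\[
\E\big[e^{\langle h,\nu\rangle};\ h\le M+A\text{ on }W\big]\le e^{CV}.
\]
\end{proposition}

\begin{proof}
Consider the blocks $B_i=[i/L,(i+1)/L)$ that meet $\supp\nu$. Let $J_i$ be the interval whose left half is $s(B_i)$. Then $J_i\subset s(B_i\cup B_{i+1}\cup B_{i+2})$, and $m(|J_i|)=M+O(1)$ on these three blocks. Put
\begin{align*}
Y_i&=\int_{B_i}\Big(h(t)-\sup_{J_i^+}h+m(|J_i|)\Big)\nu(t)dt\\
&=-Z(J_i)\int_{B_i}\nu\,dt+\int_{B_i}\big(h-\bar h(J_i^-)\big)\nu\,dt.
\end{align*}
If $h\le M+A$ on $W$, then $\langle h,\nu\rangle\le\sum_iY_i+CV$. The first expression shows that $Y_i$ is decreasing in the configuration and depends only on the points in $J_i$. The second expression, with Lemmas \ref{le:avg} and \ref{le:block}, shows that $\E e^{3Y_i}\le C$.

Split the indices into residue classes modulo $3$. H\"older's inequality between the classes and negative association within each class give
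\[
\E e^{\sum_iY_i}\le\prod_i(\E e^{3Y_i})^{1/3}\le e^{CV}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\nu$ is Lipschitz and supported in $W$, with $|\nu|+|\nu'|\le AL$. Then
\[
\Prob\big(\G_{H_1},\ \ h\le M-A\text{ on }W,\ \ \langle h,\nu\rangle\ge-CV\big)\ge e^{-CV}.
\]
\end{proposition}

\begin{proof}
We construct a random profile $\xi$ that flattens $h$, and then make it deterministic by the pigeonhole principle.

Let $\chi_i(t)=\chi(Lt-i)$ be a smooth partition of unity, with $\chi_i\ge0$ supported in $S_i=[\frac{i-1}L,\frac{i+1}L]$. We use the $O(V)$ indices for which $S_i$ meets the $3$-neighborhood of $W$. Let $0\le\zeta\le1$ be smooth with bounded derivatives, equal to $1$ on the $1$-neighborhood of $W$ and supported in its $2$-neighborhood. Define
\[
z_i=\Big\lceil\sup_{S_i}(h-M)+A+1\Big\rceil,\qquad\xi=\zeta\sum_iz_i\chi_i.
\]
By construction,
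\begin{equation}\label{eq:flat}
h-\xi\le M-A-1\quad\text{on the $1$-neighborhood of }W.
\end{equation}

Let $J_i$ be the interval whose right half is $s(S_i)$. Then $z_i=Z(J_i)+\bar h(J_i^-)+O(1)$. Lemmas \ref{le:apriori}, \ref{le:avg} and \ref{le:block} give, for $|i-k|\le2L$,
\[
\E z_i^2\le CL,\qquad\E(z_i-z_k)^2\le C\log(2+|i-k|),\qquad\E|\langle h-z_i,\chi_i\nu\rangle|\le C.
\]
It follows that $\E\xi(t)^2\le CL$ for all $t$, and that for $|y|\le1$,
\[
\E(\xi(t+y)-\xi(t))^2\le C\log(1+L^2y^2)+CLy^2.
\]
Since $\int_\R y^{-2}\log(1+L^2y^2)dy=2\pi L$, formula \eqref{eq:energy} gives $\E\En(\xi)\le CV$. Let $i_0$ be the first index. By Markov's inequality, with probability at least $1/2$ the event $\G_{H_0}$ holds and
\begin{equation}\label{eq:good}
\En(\xi)+|\langle h-\xi,\nu\rangle|+|z_{i_0}|+\sum_i|z_{i+1}-z_i|\le CV.
\end{equation}

At most $e^{CV}$ integer vectors $(z_i)$ are compatible with \eqref{eq:good}. So there is an event $\B\subset\G_{H_0}$ with $\Prob(\B)\ge e^{-CV}$ on which \eqref{eq:good} holds and $\xi$ equals one deterministic function. We denote that function by $\xi$ as well. It satisfies $|\xi|\le(H_0+1)\ell+C$ on its support and has $C^3$ norm $O(L^4)$, so it is tame.

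Now shift by $\xi$. If $\lambda\in\B$, then \eqref{eq:flat}, \eqref{eq:good} and Lemma \ref{le:shift} show that $\tilde\lambda$ belongs to the event in the statement. The probability of that event is therefore at least $\E[e^{\J_\xi};\B]$. On $\B$ we have $\J_\xi+\J_{-\xi}=-\En(\xi)+o(1)$, and $\E e^{\J_{-\xi}}=1$. By Cauchy--Schwarz,
\[
\Prob(\B)^2\le\E[e^{\J_\xi};\B]\,\E[e^{-\J_\xi};\B]\le e^{\En(\xi)+1}\,\E[e^{\J_\xi};\B].
\]
Since $\En(\xi)\le CV$, this proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:prob}}

Let $\phi_0$ be the convolution of the Lipschitz function
\[
\min\big(M,\,2(\ell-3L^{1/3})\big)\mathbf 1_{W_3}
\]
with a fixed smooth probability density supported in $[-1,1]$. It is non-negative and tame, and its first three derivatives are bounded. We have $\phi_0\le M+C$ on $W_2$, and $\phi_0=M+O(1)$ on $W_6$.

Let $\nu_\pm$ be the positive and negative parts of $\A\phi_0$. Then $\nu_+$ is supported in $\supp\phi_0$, and $|\nu_+|+|\nu_+'|\le CL$. By \eqref{eq:local}, $\nu_-$ is bounded, vanishes in $W_3$ except within bounded distance of the endpoints, and decays exponentially outside $W_3$. Thus
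\begin{equation}\label{eq:neg}
\int\nu_-\,dt\le C.
\end{equation}

Next we compute the energy. On $W_6$, put $y=L-\frac32|t|$. Then $\phi_0=y-\log L-\frac34\log y+O(1)$. The integral of $\phi_0^2$ outside $W_6$ is $O(L)$. So by \eqref{eq:local},
\begin{align*}
\tfrac12\En(\phi_0)&=\frac4{3\pi^2}\int_0^L\Big(y^2-2y\log L-\frac32y\log y\Big)dy+O(L^2)\\
&=\frac4{9\pi^2}L^3-\frac7{3\pi^2}L^2\log L+O(L^2).
\end{align*}
It remains to show that $\log\Prob(\Omega)=-\frac12\En(\phi_0)+O(L^2)$. For both bounds we shift by $\phi_0$.

\emph{Upper bound.} If $\tilde\lambda\in\Omega$, then $\tilde h\le2\pi$, and so $h\le M+C$ on $W_2$. By Lemma \ref{le:shift} and Remark \ref{rem:tame},
\[
\Prob(\Omega)\le e^{-2L^4}+e^{1-\En(\phi_0)/2}\,\E\big[e^{\langle h,\nu_+\rangle-\langle h,\nu_-\rangle};\ h\le M+C\text{ on }W_2\big].
\]
Apply Cauchy--Schwarz to the expectation. The factor containing $\nu_+$ is at most $e^{CL^2}$, by Proposition \ref{prop:upper} with $W=W_2$. The factor containing $\nu_-$ is at most $N^C$, by \eqref{eq:neg} and Lemma \ref{le:apriori}.

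\emph{Lower bound.} Take the event of Proposition \ref{prop:lower} with $W=W_2$, $\nu=\nu_+$ and $A$ large. On it, $h-\phi_0\le-1$ on $W_6$. Hence $\tilde h\le0$ on $W_7$, and $\tilde\lambda\in\Omega_{\rm in}$ by Remark \ref{rem:wall}. On the same event, $|\langle h,\nu_-\rangle|\le CL$ by \eqref{eq:neg}, so $\J_{\phi_0}\ge-\frac12\En(\phi_0)-CL^2$. Therefore
\[
\Prob(\Omega_{\rm in})\ge e^{-\En(\phi_0)/2-CL^2}.
\]
By the FKG inequality, $\Prob(\Omega)\ge\Prob(\Omega_{\rm in})\Prob(\Omega_{\rm out})$, and Lemma \ref{le:edge} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:height}}

The error in Theorem \ref{th:prob} is too large to determine the height on a single unit interval. We therefore use the FKG inequality to replace the distant part of the wall by a linear tilt, whose cost cancels exactly.

\emph{Reduction to the counting function.} Writing $f$ as a difference, we may assume that $f\ge0$. Put $g=f\,dx/dt$, and let $F$ be a primitive of $f$ in the variable $x$. As in \cite{webb}, we start from
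\[
-\frac1\pi\langle h,g\rangle=\sum_jN\int_{\gamma_{j-1}}^{\gamma_j}\big(F(\lambda_j)-F(y)\big)\sigma(y)dy.
\]
On $\G_{L^5}$, only indices with $\gamma_j$ in a fixed compact subset of $(-1,1)$ contribute, and for these $|\lambda_j-\gamma_j|\le CL^6/N$. Both the $j$th term and $\int_{\gamma_{j-1}}^{\gamma_j}X_Nf\,dx$ then equal $f(\gamma_j)(\lambda_j-\bar\gamma_j)+O(L^{12}/N^2)$. So
\[
\pi\int X_Nf\,dx=-\langle h,g\rangle+o(1)\quad\text{on }\G_{L^5}.
\]
By Theorem \ref{th:prob}, $\Prob(\G_{L^5}^c\,|\,\Omega)\le e^{-L^4}$.

Let $M_0=L-\frac74\log L$, so that $M=M_0+O(1)$ on bounded sets. For a constant $y>0$, put
\[
\B_{\rm low}=\{\langle h+M_0,g\rangle\ge y\},\qquad\B_{\rm high}=\{\langle h+M_0,g\rangle\le-y\}.
\]
The first event is decreasing in $\lambda$ and the second is increasing. It suffices to show that each has conditional probability at most $e^{(C-cy)L}$ for large $N$, with $C,c$ independent of $y$.

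\emph{The tilt.} For each event we will choose a tame $\phi$ with $C^3$ norm $O(L)$, and a decomposition $\A\phi=\nu+\nu^*$ with $\int(|\nu^*|+|(\nu^*)'|)\le CL^2$. Define
\[
U=\min\Big(e^{L^4},\ \exp\big(\tfrac12\En(\phi)-\langle h+\phi,\nu^*\rangle\big)\Big).
\]
This is increasing in $\lambda$ if $\nu^*\ge0$, and decreasing if $\nu^*\le0$. Shift by $\phi$. Without the truncation, Lemma \ref{le:shift} would give $U(\tilde\lambda)e^{\J_\phi}=e^{\langle h,\nu\rangle+o(1)}$ on $\G_{3L^5}$. If $\lambda\in\G_{H_1}$, the exponent in $U(\tilde\lambda)$ is $O(L^3)$, and the truncation has no effect. Hence for every event $\B$,
\begin{align}
\E[U;\B]&\le e^{-L^4}+2\,\E\big[e^{\langle h,\nu\rangle};\ \lambda\in\G_{3L^5},\ \tilde\lambda\in\B\big],\label{eq:num}\\
\E[U;\B]&\ge\tfrac12\,\E\big[e^{\langle h,\nu\rangle};\ \lambda\in\G_{H_1},\ \tilde\lambda\in\B\big].\label{eq:den}
\end{align}

\emph{The field is not too low.} Fix $\zeta\in C_c^\infty(\R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\supp g$. Fix a bounded interval $W$ that contains the $1$-neighborhood of $\supp\zeta$. Take
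\[
\phi=M_0\zeta,\qquad\nu=(\A\phi)_+,\qquad\nu^*=-(\A\phi)_-,
\]
and let $\Omega'=\{h\le M_0-\phi+2\pi\text{ on }W\}$. This event contains $\Omega$. It is closed under maxima and minima of ordered vectors $\lambda$, because these correspond to pointwise minima and maxima of $h$. Two applications of the FKG inequality under $\Prob(\cdot\,|\,\Omega')$ give
\[
\Prob(\B_{\rm low}\,|\,\Omega)\le\Prob(\B_{\rm low}\,|\,\Omega')\le\frac{\E[U;\B_{\rm low}\cap\Omega']}{\E[U;\Omega']}.
\]

For a large constant $A$, the condition $h\le M-A$ on $W$ implies $\tilde\lambda\in\Omega'$, which in turn implies $h\le M+A$ on $W$. So the denominator is at least $e^{-CL}$, by \eqref{eq:den} and Proposition \ref{prop:lower}. On $\G_{3L^5}$, the condition $\tilde\lambda\in\B_{\rm low}$ implies $\langle h,g\rangle\ge y-1$. By \eqref{eq:num} and Proposition \ref{prop:upper}, the numerator is at most
\[
e^{-L^4}+2e^{-(y-1)L}\,\E\big[e^{\langle h,\nu+Lg\rangle};\ h\le M+A\text{ on }W\big]\le e^{(C-y)L}.
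\]
This gives the required bound for $\B_{\rm low}$.

\emph{The field is not too high.} Fix a smooth $\omega\ge1$ that equals $1$ on $[-1,1]$ and $3H_1$ outside $[-2,2]$. Take $\phi(t)=\omega(t/T)\phi_0(t)$, where $T$ is a large constant with $\supp g\subset[-T,T]$. Then
\[
|\phi''|\le C+CLT^{-2}\mathbf 1_{[-2T,2T]},
\]
with $C$ independent of $T$. By \eqref{eq:local}, we can fix $T$ so that $\A\phi\ge cL$ for $|t|\le L/2$. As in \eqref{eq:neg}, we then have $\int(\A\phi)_-\le C$. For a small constant $\kappa>0$, take
\[
\nu=\kappa Lg-(\A\phi)_-,\qquad\nu^*=(\A\phi)_+-\kappa Lg\ge0.
\]
Now $U$ is increasing in $\lambda$. The FKG inequality, first under $\Prob(\cdot\,|\,\Omega)$ and then under $\Prob$, gives
\[
\Prob(\B_{\rm high}\,|\,\Omega)\le\frac{\E[U;\B_{\rm high}]}{\E[U;\Omega]}\le\frac{\E[U;\B_{\rm high}]}{\E[U;\Omega_{\rm in}]\,\Prob(\Omega_{\rm out})}.
\]

On $\G_{3L^5}$, the condition $\tilde\lambda\in\B_{\rm high}$ implies $\langle h,g\rangle\le C-y$. By \eqref{eq:num} and Lemma \ref{le:apriori}, the numerator is at most
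\[
e^{-L^4}+2e^{\kappa(C-y)L}\,\E e^{C\sup|h|}\le e^{(C-\kappa y)L}.
\]

For the denominator, take the event of Proposition \ref{prop:lower} for $W=[-2T,2T]$, the weight $\kappa Lg$, and a large $A$. On this event $\langle h,\nu\rangle\ge-CL$, and $h-\phi\le-1$ on $W$. The last inequality also holds on $W_6\setminus W$, because there $h\le H_1\log(2+r)$ and $\phi=3H_1\phi_0\ge\frac32H_1\ell$. Hence $\tilde\lambda\in\Omega_{\rm in}$. By \eqref{eq:den} and Lemma \ref{le:edge}, the denominator is at least $e^{-CL}$.

Thus $\Prob(\B_{\rm high}\,|\,\Omega)\le e^{(C-\kappa y)L}$. Choosing $y$ large completes the proof. \qed

\end{document}
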